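# Quadratic convergence for complementarity feasibility problems under a saddle condition on the residual

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PGUN algorithm of Andreani, Júdice, Martínez and Martini computes solutions of a possibly underdetermined Horizontal Nonlinear Complementarity Problem (HNCP). It converges quadratically if the Jacobian has full row rank at a cluster point. We add a deterministic procedure to PGUN and obtain a Q-quadratic rate under a *saddle condition*: at nonsolutions that satisfy the complementarity constraints, the norm of the residual has either a uniformly positive descent slope or a direction of uniformly negative curvature. If the data have locally Lipschitz second derivatives and this condition holds near a cluster point that solves the HNCP, the new algorithm stops at a solution or converges Q-quadratically to one, not necessarily to that cluster point. The condition follows from the piecewise error bound of the LP-Newton and Levenberg-Marquardt theories. It also follows from a second-order index condition under which the Lipschitz error bound may fail. No linear or quadratic programs are solved.

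*Keywords:* Complementarity problems, Underdetermined systems, Singular solutions, Error bounds, Quadratic convergence.

## 1. Introduction

The feasible points of a Mathematical Program with Complementarity Constraints (MPCC) are the solutions $z=(x,y,w)$ of the HNCP

$$H(x,y,w)=0,\qquad x\ge 0,\quad w\ge 0,\quad x^\top w=0,\tag{1}$$

where $x,w\in\mathbb R^n$, $y\in\mathbb R^m$, $H:\mathbb R^{2n+m}\to\mathbb R^r$, $n\ge1$ and $r\le n+m$. Define

$$F(z)=(H(z),x_1w_1,\dots,x_nw_n),\qquad \Omega=\{z: x\ge0,\ w\ge0\}.$$

Andreani, Júdice, Martínez and Martini [3] introduced the PGUN algorithm, which reduces $\|F\|$ by interior Newton-like steps and projected-gradient steps. Every cluster point $z^*$ of PGUN is stationary for $\|F\|^2$ on $\Omega$, and it solves (1) if $F'(z^*)$ has full row rank [3, Theorem 3.1]. In that case, with Lipschitz $F'$, minimum-norm directions and suitable parameters, convergence is quadratic [3, Theorem 4.3]. The rank hypothesis forces strict complementarity.

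Weaker hypotheses are known for other methods. The constrained Levenberg-Marquardt method [14] and the LP-Newton method [9] converge quadratically to nonisolated solutions under error bound assumptions. For complementarity systems, a Lipschitz error bound on each branch is enough [11]. This is the *piecewise error bound*. The method of [7] also requires a Lipschitz error bound, and the superlinear rates obtained in [2] under Hölder error bounds require an exponent greater than $1/2$. Where the Lipschitz bound fails, Newton-type methods may be attracted to the singular solution at a linear rate [12]. For polynomial or analytic equations, deflation restores a quadratic rate by adding equations built from derivatives; see, for example, [15].

In this paper we prove quadratic convergence under a condition that is strictly weaker than the piecewise error bound and allows the error bound exponent to be $1/2$. It requires that, at each nearby nonsolution satisfying the complementarity constraints, $\|H\|$ have descent slope at least $1/\kappa$ or curvature at most $-1/\kappa$. We assume that $H''$ is locally Lipschitz.

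The new ingredient is an *escape step*. When progress is slow, the algorithm moves away from the current point and returns to the solution set at a place where the Jacobian has larger numerical rank. This can happen at most $r$ times, and the iteration ends with Newton steps. If the condition holds everywhere and $H''$ is bounded and Lipschitz, the same procedure finds a solution from any starting point.

Several ingredients come from earlier work:

- The condition is a strict saddle property in the sense of [13], imposed on $\|H\|$ and with no separate hypothesis near minimizers.
- The index condition in Theorem 2.1 adapts the Agrachev-Sarychev condition for local openness [1, Chapter 20]. Related conditions are studied by penalty arguments in [4].
- The Newton-like step combines active-set thresholds [10] with a truncated pseudoinverse [18].
- Lemma 4.1 is the standard projected-gradient estimate [5]. Projected gradients on the complementarity set are combined with a refinement on faces in [17].
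- Charging each failure to a variable that stays positive, as in Lemma 4.4, is an idea from linear programming [16, 8].

Section 2 studies the saddle condition. Section 3 presents the algorithm and its global behaviour, and Section 4 proves quadratic convergence. Examples are given in Section 5 and conclusions in Section 6.

**Notation.** Norms are Euclidean or spectral. We write $\nu\cdot H''=\sum_i\nu_i\nabla^2H_i$ and $\|H''\|=\max_{\|\nu\|=1}\|\nu\cdot H''\|$. A subscript $S$ selects components of a vector or columns of a matrix. The $q$-th largest singular value is $\sigma_q$, with $\sigma_0=+\infty$. We set $C=\{z\in\Omega:x^\top w=0\}$ and denote by $Z$ the solution set of (1). A nearest point $P_C(z)$ of $C$ is obtained by replacing, in each pair $(x_i,w_i)$, a largest entry by its positive part and the other entry by zero.

## 2. Slope and curvature of the residual

**Assumption L.** $H$ is twice differentiable and $H''$ is locally Lipschitz.

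This assumption holds throughout, except in Remark 4.1. Let $\rho(z)=\|H(z)\|$. Where $\rho>0$, put $\nu=H/\rho$. Then

$$\nabla\rho=H'^\top\nu,\qquad \nabla^2\rho=\frac1\rho\,H'^\top(I-\nu\nu^\top)H'+\nu\cdot H''.\tag{2}$$

A direction $d$ is *feasible* at $z\in C$ if $z+td\in C$ for all small $t>0$. The *slope* of a function $\psi$ differentiable at $z$ is

$$s_\psi(z)=\max\{-\nabla\psi(z)^\top d:\ d\text{ feasible at }z,\ \|d\|\le1\}.$$

For $\alpha>0$, let $S_\alpha(z)$ consist of the indices of $y$ and of those components of $x$ and $w$ that are at least $\alpha$. For $z\in C\setminus Z$ define

$$\lambda_\alpha(z)=\min\{v^\top\nabla^2\rho(z)v:\ \|v\|=1,\ v\text{ supported on }S_\alpha(z)\},$$

with the value $+\infty$ if $S_\alpha(z)$ is empty.

**Definition 2.1.** The *saddle condition* holds on a set $U$, with constant $\kappa\ge1$, if every $z\in(U\cap C)\setminus Z$ satisfies

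$$s_\rho(z)\ge1/\kappa\qquad\text{or}\qquad\lambda_{1/\kappa}(z)\le-1/\kappa.\tag{3}$$

A *branch* is a polyhedron obtained from $\Omega$ by fixing one variable of each pair at zero. The piecewise error bound at $z^*\in Z$ provides $c>0$ such that

$$\operatorname{dist}(z,Z\cap P)\le c\,\rho(z)\tag{4}$$

for every branch $P$ containing $z^*$ and all $z\in P$ near $z^*$. It holds whenever $H$ is affine, by Hoffman's bound for linear systems [6, Section 2.5].

Let $S$ consist of the indices of $y$ and of the positive components of $x^*$ and $w^*$. The *corank* of $z^*$ is $p=r-\operatorname{rank}H'_S(z^*)$. A unit vector $\nu\in\mathbb R^r$ is an *abnormal multiplier* if $g=H'(z^*)^\top\nu$ satisfies $g_S=0$ and, whenever $x_i^*=w_i^*=0$, the two corresponding entries of $g$ have zero product or are both positive.

**Theorem 2.1.** *The saddle condition holds on a neighbourhood of $z^*\in Z$ in each of the following cases:*

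*(a) the piecewise error bound (4) holds;*

*(b) for every abnormal multiplier $\nu$, the restriction of $\nu\cdot H''(z^*)$ to $\ker H'_S(z^*)\subset\mathbb R^S$ has at least $p$ negative eigenvalues.*

*In case (a), and when no abnormal multiplier exists, the first alternative of (3) holds throughout. No abnormal multiplier exists if $F'(z^*)$ has full row rank.*

*Proof.* (a) Let $z\in C\setminus Z$ be close to $z^*$. A branch $P$ containing $z$ also contains $z^*$. By (4) there is a feasible direction $d$ with $H(z+d)=0$ and $\|d\|\le c\rho(z)$. Hence $\|H(z)+H'(z)d\|=O(\rho(z)^2)\le\rho(z)/2$. This gives $-\nabla\rho(z)^\top d\ge\rho(z)/2$, so $s_\rho(z)\ge1/(2c)$.

(b) Let $z^j\to z^*$ in $C\setminus Z$ with $s_\rho(z^j)\to0$. Passing to a subsequence, we may assume that the same components of $x^j$ and $w^j$ are positive for all $j$, and that $\nu^j=\nu(z^j)\to\nu$. Put $g=H'(z^*)^\top\nu$.

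If $i$ indexes a component of $y$ or a positive component, both signs of the $i$-th coordinate direction are feasible at $z^j$, so $g_i=0$. If a pair vanishes at $z^j$, each of its variables may be increased, so both entries of $g$ are nonnegative. Thus $\nu$ is an abnormal multiplier. In particular, if there is none, $s_\rho$ is bounded away from zero near $z^*$.

Now suppose that the saddle condition fails on every neighbourhood of $z^*$. We can then choose the sequence so that also $\lambda_{1/j}(z^j)>-1/j$. For large $j$ we have $S\subset S_{1/j}(z^j)$. The kernel of $H'_S(z^*)$ has dimension $|S|-r+p$, so the hypothesis implies $|S|\ge r$.

The matrix $(I-\nu^j\nu^{j\top})H'_S(z^j)$ has rank at most $r-1$. Its kernel therefore contains a subspace $W_j$ of dimension $|S|-r+1$. By (2), $v^\top(\nu^j\cdot H''(z^j))v>-1/j$ for unit vectors $v\in W_j$. Along a subsequence, $W_j$ converges to a subspace $W$ on which $\nu\cdot H''(z^*)$ is positive semidefinite. Since $\nu^\top H'_S(z^*)=0$, the subspace $W$ lies in $\ker H'_S(z^*)$, where it has codimension $p-1$. This contradicts the existence of $p$ negative eigenvalues.

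Finally, let $F'(z^*)$ have full row rank. Then exactly one variable of each pair vanishes, and the last $n$ rows of $F'(z^*)$ span the vectors supported outside $S$. If $\nu^\top H'_S(z^*)=0$, then $\nu^\top H'(z^*)$ is a combination of those rows. Hence $\nu=0$. □

## 3. Newton-like algorithm with escape steps and global convergence

We first define the Newton-like step at $z\in C\setminus Z$ for a parameter $K$. Let $J=H'(z)$. Let $A$ index the components of $x$ and $w$ that are at most $K\rho(z)$, and let $B$ index all other components of $z$. Denote by $J_B^{\#}$ the pseudoinverse of the matrix obtained from $J_B$ by setting to zero its singular values smaller than $1/K$. Define

$$d_A=-z_A,\qquad d_B=-J_B^{\#}\,b,\qquad b=H(z)-J_Az_A.\tag{5}$$

The step is *admissible* if $\|d\|\le K\rho(z)$ and $\rho(z+d)\le\rho(z)/2$. In that case $z+d\in C$. It is *successful* if, in addition, $\rho(z+d)\le K^3\rho(z)^2$.

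The following procedure takes $\hat z\in C$ and $\gamma\in(0,1/2]$. It works in stages $j=1,2,\dots$, with

$$\delta_j=\gamma^{7j},\qquad K_j=(\gamma^3\delta_j)^{-2}\ge\gamma^{-20}.\tag{6}$$

A *curvature direction* at $z\in C\setminus Z$ is a unit vector attaining $\lambda_{2\gamma}(z)$.

**Procedure E$(\hat z,\gamma)$**

**Step 0:** *Initialization.* Set $z=a=\hat z$ and $j=1$.

**Step 1:** *Anchored descent.* Set $K=K_j$, $\delta=\delta_j$, $\theta=K^{-4}$, $\ell=0$ and $\psi=\rho+\frac\gamma2\|\cdot-a\|^2$. While $\rho(z)>\theta$, do the following. Compute

$$z_g=P_C\big(z-K^{-1}\rho(z)\nabla\psi(z)\big).\tag{7}$$

Let $z_+$ have the least value of $\psi$ among $z_g$ and, if a curvature direction $v$ exists at $z_g$, the points $z_g\pm\theta^3v$. If $\psi(z_+)>\psi(z)-\theta^7$, give up. Otherwise set $z=z_+$.

**Step 2:** *Newton-like step.* If $\rho(z)=0$, stop. Compute $d$ by (5), and replace $z$ by $z+d$ if $d$ is admissible. If $d$ is successful, repeat Step 2. Otherwise increase $\ell$ by one, and give up if $\ell>n+1$.

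**Step 3:** *Projected-gradient steps.* Set $\rho'=\rho(z)$. While $\rho(z)>K^{-4}\rho'$, do the following. Compute $z_g$ by (7) with $\rho$ in place of $\psi$. Call this step *slow* if $\rho(z_g)>(1-K^{-2})\rho(z)$. Set $z=z_g$, and go to Step 4 if the step was slow. If the loop ends without a slow step, go to Step 2.

**Step 4:** *Escape step.* If $j>r$ or $\lambda_{2\gamma}(z)\ge0$, give up. Otherwise let $v$ be a curvature direction at $z$, and set

$$u=(\nu(z)\cdot H''(z))\,v,\qquad a=z-\delta\,u/\|u\|.$$

Replace $z$ by $z+\gamma^2\delta v$ and $j$ by $j+1$, and go to Step 1.

In Step 4, (2) gives $u^\top v<0$, so $u\ne0$. All iterates lie in $C$, because steps along curvature directions are shorter than $2\gamma$. Each step needs at most one singular value or symmetric eigenvalue decomposition.

**PGUN-E Algorithm.** At each iterate $z^k$ of PGUN, compute $\hat z=P_C(z^k)$, and stop if $\rho(\hat z)=0$. Otherwise run E$(\hat z,\gamma)$ for $\gamma=\frac12,\frac14,\dots$, as long as $\gamma^2\ge\rho(\hat z)$. If all these runs give up, perform the PGUN iteration from $z^k$.

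**Theorem 3.1.** *Every run of Procedure E gives up after finitely many steps, stops at a solution of (1), or converges Q-quadratically to a solution of (1). If PGUN-E generates infinitely many points $z^k$, their cluster points are stationary for $\|F\|^2$ on $\Omega$.*

*Proof.* The loop in Step 1 is finite because $\psi\ge0$. The loop in Step 3 is finite because $\rho$ decreases geometrically until a slow step occurs. Moreover $j$ and $\ell$ are bounded. So an infinite run eventually consists of successful Newton-like steps with a fixed $K$.

These steps have length at most $K\rho(z)$ and at least halve $\rho$. Hence the iterates converge to some $\bar z\in Z$, with $\|z-\bar z\|\le2K\rho(z)$. If $c$ is a Lipschitz constant of $H$ near $\bar z$, then

$$\|z+d-\bar z\|\le2K\rho(z+d)\le2K^4\rho(z)^2\le2K^4c^2\|z-\bar z\|^2.$$

Runs that give up do not alter the points $z^k$, so the last assertion is [3, Theorem 3.1]. □

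## 4. Local convergence

By Theorem 3.1, it suffices to show that Procedure E does not give up. We will see that the saddle condition keeps Step 1 moving. Next, an unsuccessful Newton-like step either reveals a variable that stays positive or leads to an escape step. Finally, each escape step raises the numerical rank of the Jacobian.

The following assumption is in force up to and including Theorem 4.1.

**Assumption S.** We are given $\hat z\in C$ and $\kappa,L\ge1$ with $\rho(\hat z)\le L$, $\|H'(\hat z)\|\le L$ and

$$0<\gamma\le\frac1{100\,n\kappa^2L^3}.\tag{8}$$

Let $U$ be the closed ball with centre $\hat z$ and radius $R=\sqrt{2\rho(\hat z)/\gamma}+\gamma$. On $U$ we have $\|H''\|\le L$, the map $H''$ is $L$-Lipschitz, and the saddle condition holds with constant $\kappa$.

By (8), on $U$,

$$\|H'\|\le L+LR\le1/\gamma.\tag{9}$$

We call $z$ an *inner point* if the closed ball of radius $\gamma^2$ around $z$ lies in $U$. The symbols $K,\delta,\theta$ refer to the current stage.

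### 4.1. Behaviour of the descent steps

**Lemma 4.1.** *Let $z\in C$ be an inner point with $0<\rho(z)\le L$. Let $\psi=\rho$, or $\psi=\rho+\frac\gamma2\|\cdot-a\|^2$ with $\gamma\|z-a\|\le1$. Then the point (7) satisfies $\|z_g-z\|\le\gamma^{18}\rho(z)$, $\rho(z_g)\ge\frac34\rho(z)$, and*

$$\psi(z)-\psi(z_g)\ \ge\ \frac{K\|z_g-z\|^2}{4\rho(z)}\ \ge\ \frac{\rho(z)\,s_\psi(z_g)^2}{16K}.\tag{10}$$

*Proof.* Put $t=\rho(z)/K$ and $\Delta=z_g-z$. Comparing $z_g$ with $z$ in the projection problem gives

$$\nabla\psi(z)^\top\Delta\le-\|\Delta\|^2/(2t).$$

Thus $\|\Delta\|\le2t\|\nabla\psi(z)\|\le4t/\gamma\le\gamma^{18}\rho(z)$. So the segment $[z,z_g]$ lies in $U$, and $\rho\ge\frac34\rho(z)$ on it by (9). On this segment, (2) gives

$$\|\nabla^2\psi\|\le\frac{2\gamma^{-2}+2L^2}{\rho(z)}\le\frac1{2t}.$$

The first inequality in (10) now follows from Taylor's formula.

If $d$ is feasible at $z_g$, optimality of the projection gives $(\Delta+t\nabla\psi(z))^\top d\ge0$. Since $\|\nabla\psi(z_g)-\nabla\psi(z)\|\le\|\Delta\|/(2t)$, we obtain $s_\psi(z_g)\le2\|\Delta\|/t$. This is the second inequality. □

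**Lemma 4.2.** *In Step 1, suppose that $z$ is an inner point, $\theta<\rho(z)\le L$ and $\gamma\|z-a\|\le1/(4\kappa)$. Then $\psi(z_+)\le\psi(z)-\theta^7$.*

*Proof.* By Lemma 4.1, $z_g\in(U\cap C)\setminus Z$ and $\gamma\|z_g-a\|\le1/(2\kappa)$. If $s_\rho(z_g)\ge1/\kappa$, then $s_\psi(z_g)\ge1/(2\kappa)$, and (10) gives a decrease of at least $\theta/(64\kappa^2K)\ge\theta^7$.

Otherwise, (3) and $2\gamma\le1/\kappa$ imply that the curvature direction satisfies $v^\top\nabla^2\rho(z_g)v\le-1/\kappa$. The segment joining the points $z_g\pm\theta^3v$ lies in $U$, and $\rho\ge\theta/2$ on it. There $H'$ and $H''$ are $L$-Lipschitz, $\nu$ has Lipschitz constant $2/(\gamma\theta)$, and $1/\rho$ has Lipschitz constant $4/(\gamma\theta^2)$. By (2) and (9), $\nabla^2\rho$ has Lipschitz constant $20\gamma^{-3}\theta^{-2}$ on the segment.

Since $20\gamma^{-3}\theta\le\gamma$, we have $v^\top\nabla^2\psi\,v\le-1/\kappa+2\gamma\le-1/(2\kappa)$ along the segment. Averaging the two Taylor expansions gives

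$$\min_\pm\psi(z_g\pm\theta^3v)\le\psi(z_g)-\frac{\theta^6}{4\kappa}\le\psi(z)-\theta^7.\qquad\square$$

### 4.2. Behaviour of the Newton-like steps

**Lemma 4.3.** *Suppose that the step (5) is unsuccessful at an inner point $z\in C$ with $0<\rho(z)\le K^{-4}$. Let $z'=z+d$ if $d$ is admissible, and $z'=z$ otherwise. Put $\rho'=\rho(z')$. If $\tilde z\in C$ satisfies*

$$\|\tilde z-z'\|\le K\rho'/16,\qquad\rho(\tilde z)\le\rho'/16,$$

*then $\tilde z_i>\rho'/K$ for some $i\in A$.*

*Proof.* Write $\rho=\rho(z)$. In both cases $K^3\rho^2\le\rho'\le\rho$. Suppose that the conclusion is false. Since $\tilde z_A$ has at most $n$ nonzero entries, $\|\tilde z_A\|\le\sqrt n\,\rho'/K\le\gamma\rho'/16$.

Let $E=H(\tilde z)-H(z)-J(\tilde z-z)$. As $\|\tilde z-z\|\le2K\rho$, we have $\|E\|\le2LK^2\rho^2\le\rho'/16$. Therefore $g=H(\tilde z)-E-J_A\tilde z_A$ satisfies $\|g\|\le3\rho'/16$. With $h=H(z)+Jd$, direct substitution gives

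$$b=g-J_B(\tilde z-z)_B,\qquad h=g-J_B(\tilde z-z-d)_B.\tag{11}$$

The orthogonal projector $\Pi=I-J_BJ_B^{\#}$ satisfies $h=\Pi b=\Pi h$ and $\|\Pi J_B\|\le1/K$. Applying $\Pi$ to the appropriate identity in (11), we get

$$\|h\|\le\|g\|+\|\tilde z-z'\|/K\le\rho'/4.$$

Consequently,

$$\|d\|\le K\rho\quad\Longrightarrow\quad\rho(z+d)\le\|h\|+\tfrac L2K^2\rho^2\le\tfrac5{16}\rho'.\tag{12}$$

If $d$ is admissible, (12) contradicts $\rho(z+d)=\rho'>0$.

If $d$ is not admissible, then $z'=z$. Using (11), $\|J_B^{\#}\|\le K$ and $\|J_B^{\#}J_B\|\le1$, we find

$$\|d\|\le\|d_B\|+\|z_A\|\le K\|g\|+2\|\tilde z-z\|+\|\tilde z_A\|\le K\rho.$$

Then (12) shows that $d$ is admissible, again a contradiction. □

**Lemma 4.4.** *Suppose that Step 1 ends at $z^{(j)}$ and that all points within $3K^{-3}$ of $z^{(j)}$ are inner points. Then, in Steps 2 and 3 of stage $j$, the residual does not increase, the iterates stay within $3K^{-3}$ of $z^{(j)}$, and $\ell\le n+1$. If Step 4 is reached at $z$, then*

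$$0<\rho(z)\le K^{-4},\qquad s_\rho(z)\le4\gamma^3\delta.\tag{13}$$

*Proof.* Consider a step of Step 3 that is not slow, and let $\eta\ge K^{-2}\rho(z)$ be the decrease of $\rho$. By (10), its length is at most $2\sqrt K\,\eta\le K\eta/16$. An admissible Newton-like step has length at most $2K$ times its decrease of $\rho$. A slow step does not increase $\rho$, has length at most $K^{-4}$, and by (10) ends at a point where $s_\rho\le4K^{-1/2}=4\gamma^3\delta$. Since $\rho(z^{(j)})\le K^{-4}$, induction over the steps proves every assertion except the bound on $\ell$.

Suppose that an unsuccessful step is followed by an execution of Step 3 with no slow step, ending at $\tilde z$. Lemma 4.3 applies and gives $i\in A$ with $\tilde z_i>\rho'/K\ge K^3\rho(\tilde z)$. Every later iterate $z$ of the stage, before a slow step, lies within $2K\rho(\tilde z)$ of $\tilde z$. Hence

$$z_i>(K^3-2K)\rho(\tilde z)\ge K\rho(z).$$

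So this variable stays positive and does not belong to $A$ again in this stage. The indices obtained in this way are therefore distinct. A point of $C$ has at most $n$ positive components in $x$ and $w$, so there are at most $n$ such executions of Step 3. Thus $\ell\le n+1$. □

### 4.3. Behaviour of the escape steps

The anchor $a$ is placed so that any point sufficiently closer to $a$ than $z$ has one more significant singular value. The short move along $v$ reaches such a point and pays for the increase in the residual. The decrease of $\psi$ then prevents the iterates from coming back.

**Lemma 4.5.** *Let an inner point $z\in C$ satisfy (13). Then $\lambda_{2\gamma}(z)\le-1/\kappa$. Define $v$ and $a$ as in Step 4, and let $\psi=\rho+\frac\gamma2\|\cdot-a\|^2$. Every $z'$ with $\psi(z')\le\psi(z+\gamma^2\delta v)$ has the following properties:*

*(a) $\rho(z')\le\delta^2$, $\|z'-a\|\le\delta$ and $\|z'-z\|\le2\delta$.*

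*(b) Let $T\supset S_{2\gamma}(z)$ consist of the indices of $y$ and of some positive components of $x$ and $w$. If $\sigma_q(H'_T(z))\ge\gamma^{-4}\delta$, then $\sigma_{q+1}(H'_T(z'))\ge2\gamma^3\delta$.*

*Proof.* By (13), $s_\rho(z)<1/\kappa$, so (3) gives $\lambda_{2\gamma}(z)\le-1/\kappa$. Write $J=H'(z)$ and $\nu=\nu(z)$. By (2),

$$\|(I-\nu\nu^\top)Jv\|^2/\rho(z)+u^\top v\le-1/\kappa.$$

Hence $u^\top v\le-1/\kappa$ and $1/\kappa\le\|u\|\le L$. Also $\|(I-\nu\nu^\top)Jv\|\le\sqrt{L\rho(z)}\le\gamma^3\delta$. Both $v$ and $-v$ are feasible, so (13) yields

$$|\nu^\top Jv|\le4\gamma^3\delta,\qquad\|Jv\|\le5\gamma^3\delta.\tag{14}$$

(a) Put $e=-u/\|u\|$, so that $a=z+\delta e$ and $e^\top v\ge1/(\kappa L)$. Using (14) and $\rho(z)\le K^{-1}=\gamma^6\delta^2$, we get

$$\begin{aligned}
\psi(z+\gamma^2\delta v)&\le\Big(\gamma^6+5\gamma^5+\frac L2\gamma^4\Big)\delta^2+\frac\gamma2\Big(1-\frac{2\gamma^2}{\kappa L}+\gamma^4\Big)\delta^2\\
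&\le\frac\gamma2\Big(1-\frac{\gamma^2}{\kappa L}\Big)\delta^2,
\end{aligned}$$

where the last inequality follows from (8). The same bound holds for $\psi(z')$, which proves (a).

(b) With $D=z'-z$, that bound gives $\|D-\delta e\|^2\le(1-\gamma^2/(\kappa L))\delta^2$. Expanding the square, $e^\top D\ge\gamma^2\delta/(2\kappa L)$. By (8),

$$u^\top D\le-\frac{\gamma^2\delta}{2\kappa^2L}\le-50L\gamma^3\delta.$$

Since $H''$ is $L$-Lipschitz,

$$|\nu^\top H'(z')v-\nu^\top Jv-u^\top D|\le2L\delta^2\le\gamma^3\delta.$$

Together with (14), this gives

$$|\nu^\top H'(z')v|\ge45L\gamma^3\delta.\tag{15}$$

Let $G=H'_T(z)$ and $G'=H'_T(z')$, and regard $v$ as a vector of $\mathbb R^T$. We have $\|G'-G\|\le2L\delta$. All directions supported on $T$ are feasible at $z$, so

$$\|G^\top\nu\|\le4\gamma^3\delta,\qquad\|G'^\top\nu\|\le3L\delta.\tag{16}$$

Choose a $q$-dimensional subspace $V\subset\mathbb R^T$ on which $\|G\zeta\|\ge\gamma^{-4}\delta\|\zeta\|$. Let $\xi=\zeta+\beta v$ with $\zeta\in V$ and $\beta\in\mathbb R$. There are two cases.

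*Case 1:* $\|\zeta\|\ge\gamma^3|\beta|$. Then $\|\zeta\|+|\beta|\le2\gamma^{-3}\|\zeta\|$, and (14) gives

$$\|G'\xi\|\ge(\gamma^{-4}-5-4L\gamma^{-3})\,\delta\|\zeta\|\ge\frac{\delta}{4\gamma}(\|\zeta\|+|\beta|).$$

*Case 2:* $\|\zeta\|<\gamma^3|\beta|$. Then (15) and (16) give

$$\|G'\xi\|\ge|\nu^\top G'\xi|\ge42L\gamma^3\delta|\beta|.$$

In both cases $\|G'\xi\|\ge2\gamma^3\delta(\|\zeta\|+|\beta|)$. It follows that $V+\mathbb Rv$ has dimension $q+1$ and that $\|G'\xi\|\ge2\gamma^3\delta\|\xi\|$ on it. □

### 4.4. Quadratic convergence

**Theorem 4.1.** *Suppose that Assumption S holds. Let $p\in\{0,\dots,r\}$ be such that*

$$\sigma_{r-p}\big(H'_{S_{1/\kappa}(z)}(z)\big)\ge1/\kappa\qquad\text{for all }z\in U\cap C;\tag{17}$$

*the value $p=r$ is always allowed. Then E$(\hat z,\gamma)$ takes at most $p$ escape steps, and it stops at a point of $Z\cap U$ or converges Q-quadratically to one. For every $\varepsilon\in(0,1/2)$, it reaches a point of $C$ with $\rho\le\varepsilon$ in at most*

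$$(p+1)\lceil\log_2\log_2(1/\varepsilon)\rceil+K_{p+1}^{30}$$

*steps.*

*Proof.* In Step 1 of stage 1 we have $\psi\le\rho(\hat z)$. Thus the iterates satisfy $\rho(z)\le L$, $\|z-\hat z\|\le R-\gamma$ and $\gamma\|z-a\|\le\sqrt{2\gamma L}\le1/(4\kappa)$. By Lemma 4.2 this step ends, without giving up, at some point $z^{(1)}$. All points within $\gamma/2$ of $z^{(1)}$ are inner points.

We proceed by induction over the stages. By Lemma 4.4, Steps 2 and 3 of stage $j$ do not give up, and they move the iterate by at most $3K_j^{-3}\le\delta_j$. By Lemma 4.5, Step 4 can give up only if $j>r$. By Lemmas 4.5(a) and 4.2, the following Step 1 does not give up, and its iterates stay within $2\delta_j$ of the point at which Step 4 was reached. Since $3\sum_j\delta_j\le\gamma/2$, all iterates from $z^{(1)}$ on remain within $\gamma/2$ of $z^{(1)}$. So the lemmas continue to apply.

Fix $T=S_\gamma(z^{(1)})$. At all these iterates, the components of $x$ and $w$ indexed by $T$ are positive, and $S_{2\gamma}(z)\subset T$. We claim that if Step 4 is reached at $z$ in stage $j$, then

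$$\sigma_{r-p+j-1}(H'_T(z))\ge\gamma^{-4}\delta_j.\tag{18}$$

For $j=1$ this follows from (17), because $\gamma^{-4}\delta_1=\gamma^3\le1/\kappa$. If (18) holds for $j$, Lemma 4.5(b) gives $\sigma_{r-p+j}(H'_T(z^{(j+1)}))\ge2\gamma^3\delta_j$. Steps 2 and 3 of stage $j+1$ change this singular value by at most $3LK_{j+1}^{-3}\le\gamma^3\delta_j$. As $\gamma^3\delta_j=\gamma^{-4}\delta_{j+1}$, the claim follows.

If Step 4 were reached in stage $p+1$, then (18) would give $\|H'_T(z)^\top\nu(z)\|\ge\gamma^{-4}\delta_{p+1}$, since $H'_T(z)$ has $r$ rows. This contradicts (16). Hence there are at most $p$ escape steps, and the run never gives up. Theorem 3.1 gives the convergence assertion.

Within a stage, $K^3\rho\le1/2$ when Step 1 ends. Afterwards this quantity never increases, and each successful step replaces it by at most its square. So a stage contains at most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ successful steps before $\rho\le\varepsilon$.

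The other steps of a stage are at most $LK^{28}$ passes of Step 1, $n+1$ unsuccessful steps, $(n+1)\lceil4K^2\ln K\rceil$ passes of Step 3, and one escape step. Over $p+1$ stages these total at most $K_{p+1}^{30}$. □

We can now prove the main result.

**Theorem 4.2.** *Suppose that Assumption L holds, that $z^*$ solves (1), and that the saddle condition holds on a neighbourhood of $z^*$. If some iterate $z^k$ is sufficiently close to $z^*$, then PGUN-E stops at a solution of (1) or converges Q-quadratically to a solution of (1). In particular, this happens if $z^*$ is a cluster point of the sequence that PGUN generates alone.*

*Proof.* Choose a ball of radius $\varepsilon_0$ around $z^*$ and constants $\kappa,L\ge1$ such that, on this ball, the saddle condition holds, $H''$ is $L$-Lipschitz, and $\rho,\|H'\|,\|H''\|\le L$. After shrinking the ball and increasing $\kappa$, we may also assume that (17) holds there with $p$ equal to the corank of $z^*$.

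Fix $\gamma\le\varepsilon_0/4$, a power of $1/2$, satisfying (8). The point $\hat z=P_C(z^k)$ satisfies $\|\hat z-z^*\|\le2\|z^k-z^*\|$. So, if $z^k$ is close enough to $z^*$, then $\rho(\hat z)\le\gamma^2$ and $U$ lies in the chosen ball.

If $\rho(\hat z)=0$, the algorithm stops. Otherwise E$(\hat z,\gamma)$ is among the runs prescribed at iteration $k$, and it does not give up, by Theorem 4.1. Apply Theorem 3.1 to the first run that does not give up. □

**Corollary 4.1.** *Suppose that $H''$ is bounded and Lipschitz on $\mathbb R^{2n+m}$ and that the saddle condition holds on $\mathbb R^{2n+m}$. For any $\hat z\in C$, run E$(\hat z,\gamma)$ for $\gamma=\frac12,\frac14,\dots$ until a run does not give up. Such a run occurs, and it stops at a solution of (1) or converges Q-quadratically to one.*

*Proof.* Take $L$ large enough to bound also $\rho(\hat z)$ and $\|H'(\hat z)\|$. Assumption S then holds for every $\gamma$ satisfying (8). Apply Theorems 4.1 and 3.1. □

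**Remark 4.1.** If the first alternative of (3) holds throughout, second derivatives are unnecessary. Omit the points $z_g\pm\theta^3v$ in Step 1, and replace Step 4 by giving up. The proofs of Lemmas 4.1, 4.3 and 4.4 and the first case of Lemma 4.2 use only that $H'$ is $L$-Lipschitz, if the bound on $\nabla^2\psi$ is read as a Lipschitz constant of $\nabla\psi$. By (13), Step 4 is never reached. Hence, for this variant, the conclusion of Theorem 4.2 holds under the piecewise error bound, or under the rank hypothesis of [3], with only locally Lipschitz $H'$.

## 5. Examples

### 5.1. A solution with no Lipschitz error bound

Let $n=r=1$, $m=2$ and $H(z)=y_1y_2-x^2-w^2$. At $z^*=0$ the set $S$ indexes $y$, the corank is $1$, and each of the forms $\pm2v_1v_2$ has one negative eigenvalue. So Theorem 2.1(b) and Theorem 4.2 apply.

Consider the points with $x=w=0$ and $y=(t,-t)$, $t>0$. They lie on both branches and have residual $t^2$. Their distance to $Z$ is at least $t$, because $y_1y_2\ge0$ on $Z$. Hence no error bound with exponent greater than $1/2$ holds, either on a branch or on $C$.

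PGUN alone does not satisfy Theorem 4.2 here. The orthogonal map $(x,y_1,y_2,w)\mapsto(w,-y_2,-y_1,x)$ preserves $F$ and $\Omega$. Suppose that PGUN uses minimum-norm directions and accepts the line-search point, as in [3, Theorem 4.3]. Then it preserves the relations $x=w$ and $y_2=-y_1$, and the only solution satisfying them is the origin.

Its Newton-like direction satisfies $2xd_x=-x^2+\mu$ with $\mu\ge0$, so $d_x\ge-x/2$. Its projected-gradient direction satisfies $|d_x|=O(\|z\|^2)\,x$. Thus $x^{k+1}\ge x^k/2$ near the origin, and convergence from such starting points cannot be superlinear.

### 5.2. A class solved from every starting point

Let $H$ be a quadratic polynomial map, and let $Q_i$ be the Hessian of $H_i$ with respect to $y$. Suppose that $\sum_i\nu_iQ_i$ has at least $r$ negative eigenvalues for every unit vector $\nu$. By compactness, its $r$ smallest eigenvalues are at most $-1/\kappa$ for some $\kappa\ge1$ independent of $\nu$.

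At any $z\in C\setminus Z$, the kernel of $(I-\nu\nu^\top)H'_y(z)$, with $\nu=\nu(z)$, has codimension at most $r-1$. It therefore contains a unit vector in the span of the corresponding $r$ eigenvectors. By (2), $\lambda_{1/\kappa}(z)\le-1/\kappa$, and Corollary 4.1 applies.

A simple instance is $H(z)=y_1y_2-1$. From the starting value $y^0=0$ used in [3], the Newton system of PGUN is incompatible, and its projected-gradient steps never change $y$. Procedure E finds a solution.

## 6. Conclusions

We added to PGUN a procedure that gives Q-quadratic convergence when $H''$ is locally Lipschitz and the saddle condition holds near a cluster point that solves the HNCP. The condition covers the full row-rank hypothesis, the piecewise error bound, and singular solutions satisfying an index condition. When it holds everywhere and $H''$ is bounded and Lipschitz, a solution is found from any starting point.

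The result has limitations. The final iterates lie in $C$ rather than in the interior of $\Omega$, and their limit need not be the cluster point of PGUN. Definite singularities, such as $y^2=0$, are not covered. For fixed corank and $\gamma$ comparable to the bound in (8), the additive constant in Theorem 4.1 is polynomial in $n$, $\kappa$ and $L$, but its exponents are very large. They were chosen to keep the proofs short, and we make no claim of practical efficiency.

## References

[1] A. A. Agrachev and Yu. L. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[2] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, and P. T. Vuong. Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity. arXiv:1703.07461.

[3] R. Andreani, J. J. Júdice, J. M. Martínez, and T. Martini. Feasibility problems with complementarity constraints. *European Journal of Operational Research*, 249:41–54, 2016.

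[4] A. V. Arutyunov. *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, 2000.

[5] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[6] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[7] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

[8] D. Dadush, B. Natura, and L. A. Végh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. arXiv:2009.04942.

[9] F. Facchinei, A. Fischer, and M. Herrich. An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions. *Mathematical Programming*, 146:1–36, 2014.

[10] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9:14–32, 1998.

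[11] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. *Computational Optimization and Applications*, 63:425–459, 2016.

[12] A. Fischer, A. F. Izmailov, and M. V. Solodov. Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions. *Journal of Optimization Theory and Applications*, 180:140–169, 2019.

[13] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *Proceedings of the Conference on Learning Theory*, 2015.

[14] C. Kanzow, N. Yamashita, and M. Fukushima. Levenberg-Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints. *Journal of Computational and Applied Mathematics*, 172:375–397, 2004.

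[15] A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. arXiv:math/0408419.

[16] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[17] L. Xiao, W. Zhang, and J. Zhong. A safeguarded projected-gradient framework for complementarity constrained least squares problems. arXiv:2607.20786.

[18] Z. Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180.
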